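# Short Proofs of the Privacy and Accuracy of ABCDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** ABCDP, due to Park, Vinaroz and Jitkrittum, makes rejection approximate Bayesian computation (ABC) differentially private by means of the sparse vector technique. Its analysis consists of a privacy theorem and an error bound for posterior expectations. We give short, self-contained proofs of both. Privacy follows because the partial derivatives of the log-probability of an output sum to zero. This gives the original constants for both versions of the algorithm at once, with no coupling, change of variables or composition theorem. The error bound follows from two one-line identities. When the threshold is resampled, the original error bound turns out to be false. We give a counterexample and prove the bound with an extra factor of 4.

## 1 Introduction

Rejection ABC [2] fits a simulator to data without evaluating a likelihood. It keeps the prior draws whose simulated data fall within a chosen distance of the observations. Every such comparison consults the observations, so the list of kept draws can disclose information about an individual.

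Park, Vinaroz and Jitkrittum [1] address this by adding Laplace noise to the distances and to the threshold, as in the *sparse vector technique* (SVT) [4, 5, 6]. They state two theorems about the resulting algorithm, ABCDP. The first says that its privacy loss depends on the number of acceptances and not on the number of rejections. The second bounds the effect of the noise on posterior expectations. These are Theorems 4.1 and 4.3 of the arXiv version, to which all our comments refer.

The usual privacy proofs for SVT transport the noise of one run to a run on a neighbouring dataset. We work at a single input instead. Raising all distances and thresholds by the same amount changes nothing, so their influences on an output must cancel. The rejected distances all push in the same direction. Their total influence, however many there are, is therefore limited by that of the few remaining variables.

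Our contributions are the following.

1. We turn this observation into a proof of the privacy theorem at full strength (Theorem 1).
2. We prove the error bound from a partial fraction identity and a centring identity (Theorem 4). We obtain the original constants under the noise model used in the original proof.
3. We show that this model does not describe the algorithm with resampling, and that the original bound fails there. We prove a corrected bound, and we identify two further conditions that the statement needs.

## 2 Background

### 2.1 Approximate Bayesian Computation

Let $Y^*$ be the observations, $\rho$ a distance between datasets, and $\epsilon_{abc}$ a threshold. For $t=1,\dots,T$, rejection ABC draws $\theta_t$ from the prior and simulates a dataset $Y_t$ from $\theta_t$. With $\rho_t:=\rho(Y^*,Y_t)$, its acceptance indicator is
$$\tau_t:=\mathbf 1[\rho_t\le\epsilon_{abc}].$$
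We call $d_t:=|\rho_t-\epsilon_{abc}|$ the *margin* at step $t$.

### 2.2 Differential Privacy

Two datasets are *neighbours* if they differ in one entry. A mechanism $\mathcal M$ with finitely many outputs is $\epsilon$-differentially private ($\epsilon$-DP) [3] if
$$\mathbb P[\mathcal M(Y^*)=o]\le e^{\epsilon}\,\mathbb P[\mathcal M(Y^{*\prime})=o]$$
for all outputs $o$ and all neighbours $Y^*,Y^{*\prime}$.

The distribution $\mathrm{Lap}(\beta)$ has density $e^{-|w|/\beta}/(2\beta)$ and characteristic function $1/(1+\beta^2s^2)$.

### 2.3 Sparse Vector Technique

SVT compares a stream of noisy queries with a noisy threshold and halts after $c$ positive answers. The version of Dwork and Roth [5] redraws the threshold after each positive answer. The version of Lyu, Su and Li [6] draws it once. ABCDP offers both. We use no earlier result about either.

## 3 Problem formulation

The pairs $(\theta_t,Y_t)_{t=1}^T$ are public and fixed. The dataset $Y^*$, of size $N$, is private, and its owner releases only acceptance indicators. All probabilities are over the added noise, whose scale $b>0$ is fixed before the run.

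## 4 ABCDP

Let $m_1,m_2,\ldots\sim\mathrm{Lap}(b)$ and $\nu_1,\nu_2,\ldots\sim\mathrm{Lap}(2b)$ be independent.

> **Algorithm 1** (ABCDP [1]). The parameters are an integer $c\ge1$ and the option RESAMPLE.
>
> Set $j=1$. For $t=1,\dots,T$:
>
> 1. Output $\tilde\tau_t=\mathbf 1[\rho_t+\nu_t\le\epsilon_{abc}+m_j]$.
> 2. If $\tilde\tau_t=1$ and RESAMPLE is True, increase $j$ by one.
> 3. If $c$ ones have been output, halt.

**Theorem 1** (Privacy). *Suppose that $|\rho(Y^*,Y)-\rho(Y^{*\prime},Y)|\le\Delta_\rho$ for all neighbours $Y^*,Y^{*\prime}$ and all $Y$. Then Algorithm 1 is $\epsilon_{total}$-DP, where*
$$\epsilon_{total}=\begin{cases}(c+1)\Delta_\rho/b&\text{if RESAMPLE is False},\\ 2c\Delta_\rho/b&\text{if RESAMPLE is True}.\end{cases}$$

The proof is in Supplementary Sec. A. It obtains both cases from the single bound $(r+c)\Delta_\rho/b$, where $r$ is the number of thresholds used.

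### 4.1 Effect of the noise on the indicators

For accuracy we first consider the *full scan*, which is Algorithm 1 without line 3. This is the process analysed in the proof in [1]. Algorithm 1 outputs a prefix of it, and we return to halting in Theorem 4. A *flip* is a step with $\tilde\tau_t\ne\tau_t$, and $S$ denotes the number of flips in the full scan.

**Lemma 2.** *If $m\sim\mathrm{Lap}(b)$ and $\nu\sim\mathrm{Lap}(2b)$ are independent, then for $d\ge0$,*
$$\mathbb P[m-\nu>d]=G_b(d):=\tfrac23e^{-d/(2b)}-\tfrac16e^{-d/b}.$$

The proof is in Supplementary Sec. B. The argument in [1] applies this formula at every step, and so relies on the following condition.

**(M)** *At each step $t$, the threshold noise in force has distribution $\mathrm{Lap}(b)$ and is independent of $\nu_t$.*

Condition (M) holds when RESAMPLE is False. It fails when RESAMPLE is True, because a low threshold causes more rejections and therefore stays in force longer.

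**Proposition 3.**

1. *Under (M), step $t$ is a flip with probability $G_b(d_t)$, so $\mathbb E S=\sum_tG_b(d_t)$.*
2. *If RESAMPLE is True, then $\mathbb E S\le4\sum_tG_b(d_t)$.*

Part 1 is proved in Supplementary Sec. B and part 2 in Sec. D.

### 4.2 Convergence of posterior expectations

Let $f$ be vector-valued, and write $f_t:=f(\theta_t)$ and $K_T:=\max_t\|f_t\|_2$. Put $\tilde c:=\sum_t\tilde\tau_t$ and $c':=\sum_t\tau_t$, and assume $c'\ge1$. The two estimates of the posterior expectation are
$$\tilde\mu:=\frac1{\tilde c}\sum_t\tilde\tau_tf_t,\qquad \mu:=\frac1{c'}\sum_t\tau_tf_t.$$
If $\tilde c=0$, let $\tilde\mu$ be any vector, possibly random, of norm at most $K_T$.

**Theorem 4** (Accuracy). *Let $\kappa=1$ under (M), in particular when RESAMPLE is False. Let $\kappa=4$ when RESAMPLE is True. Then:*

1. $\displaystyle \mathbb E\|\tilde\mu-\mu\|_2\le\kappa\,\frac{2K_T}{c'}\sum_{t=1}^TG_b(d_t).$

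2. *If $T$ and $K_T$ are fixed, $b=O(1/N)$, and $Nd_t\to\infty$ for every $t$, then $\mathbb E\|\tilde\mu-\mu\|_2\to0$ as $N\to\infty$.*

3. *For every $a>0$,*
$$\mathbb P\big[\|\tilde\mu-\mu\|_2\le a\big]\ge1-\kappa\,\frac{4K_T}{3ac'}\sum_{t=1}^Te^{-d_t/(2b)}.$$

*These statements also hold conditionally on $\tilde c\ge1$. They also hold when both algorithms halt at their $c$-th acceptance, with $\tilde c,c',\tilde\mu,\mu$ computed from the halted runs.*

The proof is in Supplementary Sec. C. Since $b$ is arbitrary, the theorem covers the scales used in [1] for the maximum mean discrepancy (MMD) with a kernel bounded by $B_k$. These are $b=2(c+1)\sqrt{B_k}/(\epsilon_{total}N)$ without resampling and $b=4c\sqrt{B_k}/(\epsilon_{total}N)$ with it.

The statement in [1] has $\kappa=1$ for both options, has no margin condition in part 2, and does not specify a common halting rule. Section 6 shows that a change is needed on each of these points.

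## 5 Related Work

**Privacy.** For RESAMPLE = True, the proof in [1] follows Dwork and Roth [5]. It fixes the noise of the rejected steps, changes two variables in a double integral, and composes $c$ times. For RESAMPLE = False it refers to Lyu, Su and Li [6], who condition on the threshold, factor the probability, and compare the factors after a shift.

The shortest earlier argument we know is the *randomness alignment* of Zhang and Kifer [8, Sec. 2.3]; see also [7, 9]. It moves the threshold noise by $\Delta_\rho$ and the noise of each accepted step by $2\Delta_\rho$, checks that the output is preserved, and compares densities. Zhang and Kifer identify finding this map as the nontrivial step.

Our proof rests on the same properties of Laplace noise and of threshold comparisons, but it has no map to find or verify. The constants come out of one linear relation. Once the alignment is supplied, the two arguments are of similar length. The saving over [8] is therefore the removal of that construction, at the price of one differentiation.

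Proving privacy by bounding the gradient of a log-probability is a known method; see Koufogiannis, Han and Pappas [10]. Combining monotonicity with invariance under adding constants is also a known idea. It appears in the lemma of Crandall and Tartar [11] and, in differential form, in the analysis of perturbed maxima by Abernethy et al. [12]. We have not seen SVT analysed in this way.

**Accuracy.** The only earlier proof we know is that of [1]. It evaluates a convolution in six pieces, derives the distribution function and the flip probabilities by cases, and splits the error into numerator and denominator terms. We replace the convolution by a partial fraction identity. This identity expresses the classical self-decomposability of the Laplace distribution, which also underlies [10, Theorem 10]. We replace the splitting by centring, a standard device for ratio estimators.

## 6 Counterexamples

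**A margin is needed.** Take $T=2$, $\rho_1=\epsilon_{abc}>0$, $\rho_2=0$ and $(f_1,f_2)=(1,-1)$. Step 1 flips with probability $1/2$ for every $b$. The expected error tends to $1/2$ as $b\to0$.

**The halting rules must agree.** Take $T=2$, $c=1$, $\rho_1=\rho_2=0<\epsilon_{abc}$ and the same $f$. If ABCDP halts and ABC does not, the error tends to 1 as $b\to0$, while $\sum_tG_b(d_t)\to0$.

**Resampling changes the flip probability.** Take $\rho_1=\rho_2=\epsilon_{abc}$ and put $Q(y):=\mathbb P[\nu>y]$. Splitting on the outcome of step 1 gives
$$\mathbb P[\tilde\tau_2=0]=\mathbb E[Q(m)^2]+\tfrac14>\tfrac12=G_b(0),$$
because $Q(m)$ is not constant and has mean $1/2$. This effect is large enough to break the error bound itself.

**Proposition 5.** *When RESAMPLE is True, parts 1 and 3 of Theorem 4 are false with $\kappa=1$. They fail even for the MMD distance, the scale $b$ of [1], positive margins, and $c=T$.*

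The proof is in Supplementary Sec. E.

## 7 Summary and Discussion

The privacy of ABCDP follows from a zero-sum relation among derivatives, and its accuracy under (M) follows from two identities. Supplementary Secs. A–C contain these proofs in full. Secs. D and E concern only the correction for resampling. We have not determined the best constant $\kappa$ in that case.

---

# Supplementary

## A PROOF OF THEOREM 1

Fix a possible output $o\in\{0,1\}^k$. It has at most $c$ ones, and it determines the index $j(t)$ of the threshold used at each step $t$. The number of thresholds used, $r=j(k)$, is $1$ without resampling and at most $c$ with it. The algorithm outputs $o$ exactly when its $k$ noisy distances and $r$ noisy thresholds form a point of
$$C=\{z\in\mathbb R^{k+r}:\ \mathbf 1[z_t\le z_{k+j(t)}]=o_t\ \text{ for all }t\le k\}.$$

Let $p$ be the joint density of $(\nu_1,\dots,\nu_k,m_1,\dots,m_r)$, and let $\beta_i$ be the scale of its $i$-th coordinate. For $x\in\mathbb R^{k+r}$ define
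$$\ell(x)=\log\int_Cp(z-x)\,dz.$$
The log-probability of $o$ is then $\ell(\rho_1,\dots,\rho_k,\epsilon_{abc},\dots,\epsilon_{abc})$. The function $\ell$ is finite because $C$ has nonempty interior, and continuously differentiable by dominated convergence. Its partial derivatives $\ell_i$ satisfy:

- **(a)** $\ell_t\ge0$ if $o_t=0$, because raising $z_t$ then keeps a point in $C$.
- **(b)** $\sum_i\ell_i=0$, because adding one constant to all coordinates preserves $C$.
- **(c)** $|\ell_i|\le1/\beta_i$, because $|\partial_ip|=p/\beta_i$ almost everywhere.

Applying (a), (b) and (c) in this order gives
$$\sum_{t=1}^k|\ell_t|\ \le\ \sum_{t=1}^k\ell_t+2\sum_{t:\,o_t=1}|\ell_t|\ =\ -\sum_{j=1}^r\ell_{k+j}+2\sum_{t:\,o_t=1}|\ell_t|\ \le\ \frac rb+\frac{2c}{2b}.$$

Passing to a neighbouring dataset moves each of the first $k$ coordinates by at most $\Delta_\rho$ and fixes the others. By the mean value theorem, $\ell$ changes by at most $(r+c)\Delta_\rho/b\le\epsilon_{total}$. ∎

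## B PROOF OF LEMMA 2 AND PROPOSITION 3, PART 1

The characteristic function of $m-\nu$ is
$$\frac1{(1+b^2s^2)(1+4b^2s^2)}=\frac43\cdot\frac1{1+4b^2s^2}-\frac13\cdot\frac1{1+b^2s^2}.$$
A finite signed measure is determined by its Fourier transform. Hence
$$\mathbb P[m-\nu>d]=\tfrac43\mathbb P[\nu>d]-\tfrac13\mathbb P[m>d]=G_b(d).$$

Now let $m$ be the threshold noise in force at step $t$. A flip is the event $m-\nu_t\ge d_t$ if $\tau_t=0$, and the event $\nu_t-m>d_t$ if $\tau_t=1$. Under (M), the variable $m-\nu_t$ is symmetric and continuous, so either event has probability $G_b(d_t)$. ∎

## C PROOF OF THEOREM 4

We have $\sum_t\tilde\tau_t(f_t-\tilde\mu)=0$, including when $\tilde c=0$. Therefore
$$c'(\tilde\mu-\mu)=\sum_t(\tilde\tau_t-\tau_t)(f_t-\tilde\mu).\tag{1}$$
At most $S$ terms are nonzero, and each has norm at most $2K_T$. Thus
$$\|\tilde\mu-\mu\|_2\le 2K_TS/c'.\tag{2}$$
Taking expectations and using Proposition 3 gives part 1. Since $G_b(d)\le\frac23e^{-d/(2b)}$, part 2 follows from $d_t/b\to\infty$, and part 3 follows from Markov's inequality.

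*Conditioning.* On the event $\tilde c=0$, choose $\tilde\mu$ to be an independent draw from its distribution given $\tilde c\ge1$. The unconditional distribution of $\tilde\mu$ then equals the conditional one, so the same bounds apply.

*Halting.* Let $A$ and $B$ be the positions of the first $c$ ones in the full sequences $\tilde\tau$ and $\tau$, or of all their ones if there are fewer. For the halted runs, (1) reads
$$c'(\tilde\mu-\mu)=\sum_{t\in A\setminus B}(f_t-\tilde\mu)-\sum_{t\in B\setminus A}(f_t-\tilde\mu).$$
Changing one bit of a sequence adds at most one such position and removes at most one. So each sum has at most $S$ terms. Pair the terms of the two sums as far as possible. This leaves at most $S$ expressions of the form $f_s-f_t$ or $\pm(f_t-\tilde\mu)$, and (2) holds again. ∎

## D PROOF OF PROPOSITION 3, PART 2

Throughout, $m\sim\mathrm{Lap}(b)$, $\nu\sim\mathrm{Lap}(2b)$ and $Q(y)=\mathbb P[\nu>y]$.

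**Mean length of a run of rejections.** For $d\ge0$ put $u=e^{-d/(2b)}$ and
$$H(d):=\sum_{l\ge1}\mathbb E\big[Q(d+m)^l\big]=\mathbb E\left[\frac{Q(d+m)}{1-Q(d+m)}\right].$$
Let $y=d+m$ and $v=e^{-y/(2b)}$. The ratio equals $v/(2-v)\in[v/2,v]$ when $y\ge0$, and $2v-1$ when $y<0$. We have $\mathbb Ev=4u/3$ and $\mathbb P[y<0]=u^2/2$. By memorylessness, $\mathbb E[v\mid y<0]=2$. Hence
$$\tfrac23u+u^2\ \le\ H(d)\ \le\ \tfrac43u+\tfrac12u^2\ \le\ 2u\ \le\ 4G_b(d).\tag{3}$$

**False acceptances.** Let $F_s$ be the event that a new threshold is first used at step $s$, that is, $s=1$ or $\tilde\tau_{s-1}=1$. Given $F_s$, its noise and $\nu_s,\nu_{s+1},\dots$ are independent and have their original distributions. Let $q_t=Q(\epsilon_{abc}-\rho_t+m)$ be the probability of rejection at step $t$ given threshold noise $m$. It is decreasing in $m$.

Suppose $\tau_t=0$, and split according to the step $s$ at which the current threshold was first used. A decreasing and an increasing function of $m$ have nonpositive covariance, so
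$$\begin{aligned}
\mathbb P[\tilde\tau_t=1]&=\sum_{s\le t}\mathbb P[F_s]\,\mathbb E[q_s\cdots q_{t-1}(1-q_t)]\\
&\le\mathbb E[1-q_t]\sum_{s\le t}\mathbb P[F_s]\,\mathbb E[q_s\cdots q_{t-1}]=G_b(d_t).
\end{aligned}\tag{4}$$
The last sum equals 1 because its terms are the probabilities of the possible values of $s$.

**False rejections.** Let $t_1<\dots<t_{c'}$ be the steps with $\tau_t=1$. Set $t_0=0$ and $g_i=Q(d_{t_i}+m)$. Consider a threshold first used at a step $s\in(t_{i-1},t_i]$. It makes $l$ or more false rejections only if it rejects at $t_i,\dots,t_{i+l-1}$. Given $F_s$, its expected number of false rejections is therefore at most
$$W_i:=\sum_{l=1}^{c'-i+1}\mathbb E[g_i\cdots g_{i+l-1}]\le H(0)\le2.$$
Thresholds first used after $t_{c'}$ make no false rejections.

The starting steps $s=t_{i-1}+1$ contribute at most $\sum_iW_i$ in total. For each $l$, the arithmetic–geometric mean inequality gives $\sum_ig_i\cdots g_{i+l-1}\le\sum_ig_i^l$. Hence $\sum_iW_i\le\sum_iH(d_{t_i})$.

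Every other starting step $s$ has $\tau_{s-1}=0$. By (4), it contributes at most $2\,\mathbb P[F_s]\le2G_b(d_{s-1})$.

Adding the false acceptances and using (3), we obtain
$$\mathbb ES\le4\sum_{t:\,\tau_t=1}G_b(d_t)+3\sum_{t:\,\tau_t=0}G_b(d_t).\qquad∎$$

## E PROOF OF PROPOSITION 5

Part 1 implies part 3 by Markov's inequality, so it suffices to refute part 3.

Let $c=T=n+n^2$, and let $\rho$ be the empirical MMD for a Gaussian kernel. Let $Y^*$ consist of $N$ copies of one point.

- For $t\le n$, let $Y_t$ consist of $N$ copies of a second point, and put $f_t=1$. Then $\rho_t=\delta$ for a constant $\delta>0$ independent of $N$.
- For $t>n$, let $Y_t=Y^*$ and $f_t=-1$. Then $\rho_t=0$.

Take $b=4c/(\epsilon_{total}N)$ and $\epsilon_{abc}=\delta+2b\log2$. Let $n\to\infty$, with $N$ growing so fast that $Te^{-\delta/(4b)}\to0$. Then $c'=T$, $K_T=1$, and
$$\sum_te^{-d_t/(2b)}=n/2+o(1).$$

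By a union bound, with probability tending to 1 all of $m_1,\dots,m_T,\nu_1,\dots,\nu_T$ are smaller than $\delta/2$ in absolute value. On this event no step after $n$ is rejected. Writing $R$ for the number of rejections in the first $n$ steps, we then have
$$|\tilde\mu-\mu|=\frac{2n^2}{T-R}-\frac{2n^2}{T}\ge\frac{2R}{T}\cdot\frac n{n+1}.$$

The first $n$ indicators are the initial segment of a renewal process whose law does not depend on $b$. In that process, the numbers of rejections between successive acceptances are i.i.d. with finite mean $h=H(2b\log2)$. By (3), $h\ge7/12$. The law of large numbers gives $R/n\to h/(1+h)\ge7/19$ in probability.

Set $a=0.7\,n/T$. Since $14/19>0.7$, we get $\mathbb P[|\tilde\mu-\mu|>a]\to1$. Part 3 with $\kappa=1$ would bound this probability by
$$\frac{4}{3\cdot0.7\,n}\Big(\frac n2+o(1)\Big)=\frac{20}{21}+o(1),$$
a contradiction. ∎
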